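# Convergence and non-convergence of martingale posteriors for causal effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Martingale posterior inference on a causal effect imputes a large population from a predictive rule and then applies an identification formula. These formulas are discontinuous under weak convergence, so convergence of the rule does not settle convergence of the effect. We consider arbitrary almost conditionally identically distributed joint rules on standard Borel spaces. We prove that every estimand built from bounded functions by conditional expectations and continuous maps converges almost surely to its value in the limiting population, provided that this population has overlap. For continuous treatments this holds at almost every dose. The result needs no densities or smoothness, and covers the longitudinal g-formula, the front-door formula and complier effects with a non-zero limiting complier share. For discrete treatments, stratifying the imputed population gives the same limit. For exact martingale rules with a fixed number $T$ of binary treatments and propensities at least $\varepsilon$, the worst-case accumulated drift of the g-formula has order $\log^T(1/\varepsilon)$.

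Identification alone, however, does not ensure convergence. We construct a martingale rule under which an identified effect of a binary treatment oscillates forever, although every predictive distribution obeys the causal model and is uniformly positive. No procedure based on the resampled path recovers this effect under all such rules, whereas a single procedure recovers it under all exchangeable rules with limits in the same model.

## 1 Introduction

The martingale posterior of Fong et al. (2023) represents uncertainty about a population by imputing its unobserved members. The predictive distributions converge weakly, which suffices for weakly continuous estimands. Causal effects are not of this kind. Suppose that treatment and outcome both depend on the $i$th binary digit of a uniform covariate. Adjusting for the covariate removes the confounding for every $i$. In the weak limit the digit disappears but the association it created remains, and the adjustment formula reports it as causal. It is therefore not clear that predictive resampling computes the causal effect in the population that it generates.

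Steiner and Steel (2026) introduce martingale posteriors for counterfactual distributions and make convergence their central theoretical question. They treat covariate adjustment and a binary instrument, using the step sizes of the Bayesian bootstrap and of a copula update together with uniform bounds on densities. They also suggest that other valid predictive rules can be substituted. This raises a general question: does predictive coherence by itself justify applying an identification formula?

The available limit theory does not answer it. Berti et al. (2004) prove convergence of linear functionals for conditionally identically distributed (c.i.d.) sequences, and Battiston and Cappello (2025, 2026) develop the theory of almost c.i.d. (a.c.i.d.) sequences. Berti et al. (2013) obtain total variation convergence for c.i.d. sequences whose limit has a density with respect to a fixed measure. That condition can fail and is hard to check for a black-box rule. Sun and Fong (2026) study the role of the resampled design in regression. Yiu et al. (2023) and Melnychuk et al. (2026) address the separate question of frequentist calibration.

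We give a positive answer for estimands built from conditional expectations (Theorem 1), and show that with discrete treatments the imputed observations alone suffice (Theorem 2). We also determine how far the g-formula can be from a martingale (Theorem 3). We then give a negative answer for identified effects in general (Theorem 4). This last result shows that replacing exchangeability by the martingale condition has a cost in causal inference: an effect that can always be recovered from the resampled path under the first condition cannot always be recovered under the second. To our knowledge, these results are new. All proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Setting and notation

An observation $O$ takes values in a standard Borel space $\mathcal O$. We write $Pf=\int f\,dP$, and $\|D\|=|D|(\mathcal O)$ for the total variation norm of a signed measure. The observed data are fixed.

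The imputed observations $O_1,O_2,\dots$ are adapted to a filtration $(\mathcal F_i)_{i\ge0}$, which may include auxiliary randomness. The predictive $P_i$ is the law of $O_{i+1}$ given $\mathcal F_i$, so $P_0$ is the predictive fitted to the observed data. All events belong to $\mathcal F_\infty=\sigma(\bigcup_i\mathcal F_i)$.

### 2.2 Martingale posterior distributions

Let $D_i=\mathbb E[P_{i+1}\mid\mathcal F_i]-P_i$. The rule is c.i.d. if every $D_i$ vanishes. We use the weaker a.c.i.d. condition.

**Assumption 1 (Predictive coherence).** $\sum_i\|D_i\|<\infty$ almost surely.

There is then a random probability measure $P_\infty$ such that $P_if\to P_\infty f$ almost surely for each bounded measurable $f$. We recall the argument in Appendix A.1. The martingale posterior of an estimand $\theta$ is the law of $\theta(P_\infty)$. An algorithm must stop at a finite $N$, and typically returns $\theta(P_N)$.

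### 2.3 Conditioning formulas

Fix probability measures $\mu_1,\dots,\mu_r$ on standard Borel spaces of treatment levels. Let $\xi=(\xi_1,\dots,\xi_r)$ be a vector of doses and put $\mu=\bigotimes_j\mu_j$. A fixed level $x$ of a discrete treatment corresponds to $\mu_j=\delta_x$.

A *conditioning formula* is a real function $t_P(o,\xi)$, indexed by $P$, obtained in finitely many steps from the following operations.

- **(R1)** Take a bounded measurable function of $o$.
- **(R2)** Apply a continuous map $\mathbb R^k\to\mathbb R$ to $k$ formulas.
- **(R3)** From a formula $t$ that does not involve $\xi_j$, form
$$E_P\big[t_P(O,\xi)\mid S(O)=S(o),\ X(O)=\xi_j\big],$$
where $S$ and $X$ are fixed measurable maps into standard Borel spaces.

Taking $X$ constant gives ordinary conditioning, and taking $S$ constant as well gives an expectation. Different steps may use different $S$ and $X$, and these need not be nested. The class is modelled on the conditional processes of Hoover and Keisler (1984). A formula that does not depend on $o$ is a *conditioning estimand*, written $\theta(P,\xi)$ or $\theta(P)$.

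At $P_i$, we allow any versions of the conditional expectations that are bounded by $\sup|t|$, jointly measurable, and $\mathcal F_i$-measurable in the sample point. In particular, $P_i$ need not have overlap.

**Assumption 2 (Limiting overlap).** In each use of (R3), $\mu_j\ll P_\infty(X\in\cdot\mid S=s)$ for $P_\infty$-almost every $s$.

For a discrete treatment this says that $P_\infty(X=x\mid S)>0$. No uniform lower bound is required.

## 3 Convergence of martingale posterior counterfactual distributions

**Theorem 1 (Convergence of conditioning estimands).** *Suppose Assumption 1 holds, and let $\theta$ be a conditioning estimand. Almost surely on any event where Assumption 2 holds,*
$$\theta(P_i,\xi)\longrightarrow\theta(P_\infty,\xi)\qquad\text{for }\mu\text{-almost every }\xi.$$

The theorem also identifies the limit as the effect in the limiting population, so the phenomenon described in the introduction cannot occur along a coherent sequence.

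The idea is simplest for a c.i.d. rule. Draw one extra unit from $P_\infty$. Given $\mathcal F_i$, this unit has law $P_i$, so all predictive regressions can be evaluated at the same unit, where they become conditional expectations along an increasing filtration. The argument is in the tradition of Doob (1949) and Blackwell and Dubins (1962).

For time-varying treatments, let $O=(W_1,X_1,\dots,W_T,X_T,Y)$ with $Y$ real, and let $H_t=(W_1,X_1,\dots,W_t)$. The g-formula of Robins (1986) for the treatment sequence $x=(x_1,\dots,x_T)$ is
$$P^x(dy)=\int P(dy\mid h_T,x_T)\prod_{t=2}^TP(dw_t\mid h_{t-1},x_{t-1})\,P(dw_1).\tag{1}$$

**Corollary 1 (Counterfactual distributions and densities).** *Suppose Assumption 1 holds and, almost surely, $\mu_t\ll P_\infty(X_t\in\cdot\mid H_t)$ holds $P_\infty$-almost everywhere for each $t$. Then, almost surely, $P_i^x\to P_\infty^x$ weakly for $\mu$-almost every $x$. If in the same sense $P_\infty(Y\in\cdot\mid H_T,X_T)\ll\nu$ for a fixed $\sigma$-finite measure $\nu$, the convergence is in total variation.*

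Since a maximum is continuous, Theorem 1 also covers the value of the optimal dynamic regime when treatments take finitely many values and the outcome is bounded.

### 3.1 Working with the imputed population

A generative rule may provide samples without providing conditional distributions. For discrete treatments this is enough.

For each conditioning variable $S$, choose nested finite partitions that generate the $\sigma$-field of its range, with $o(N)$ cells in the $N$th partition. Let $\hat\theta_N$ be the formula evaluated at the empirical distribution of $O_1,\dots,O_N$, with each $S$ replaced by its cell. Averages over empty sets are zero.

**Theorem 2 (Stratification of the imputed population).** *Suppose Assumption 1 holds, $\theta$ is a conditioning estimand, and every $\mu_j$ is a point mass. Then $\hat\theta_N\to\theta(P_\infty)$ almost surely on any event where Assumption 2 holds.*

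For independent data, this type of result is familiar from histogram estimation (Devroye and Györfi, 1985) and adapted empirical measures (Backhoff et al., 2022). Here the same partitions work for every rule, however slowly it converges.

### 3.2 How far can the effect drift?

Even under a c.i.d. rule, $\theta(P_i)$ need not be a martingale. We measure the discrepancy by the accumulated drift
$$\mathcal D=\sum_{i\ge0}\mathbb E\,\big|\mathbb E[\theta(P_{i+1})\mid\mathcal F_i]-\theta(P_i)\big|.$$
We also count *$\eta$-swings*. These are the successive times at which $\theta(P_i)$ has moved by at least $\eta$ since the previous such time, starting from $i=0$.

Let the treatments be binary and $Y\in[0,1]$. Let $\theta_T(P)$ be the mean of (1) at $x=(1,\dots,1)$. Write $\mathcal P^T_\varepsilon$ for the set of laws satisfying
$$P(X_t=1\mid W_1,\dots,W_t,\ X_1=\dots=X_{t-1}=1)\ge\varepsilon,\qquad t=1,\dots,T.$$

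**Theorem 3 (Sharp order of the drift).** *Let $\Gamma=\{8\log(1/\varepsilon)+2\}^T$.*

*(a) Under every c.i.d. rule with values in $\mathcal P_\varepsilon^T$, the estimand $\theta_T$ has $\mathcal D\le\Gamma$. Its expected number of $\eta$-swings is at most $(\Gamma+1/4)/\eta^2$.*

*(b) Let $\varepsilon\le1/(24T)$ and $k=\lfloor\log(1/(2\varepsilon))/\log(12T)\rfloor$. There is a c.i.d. rule with values in $\mathcal P_\varepsilon^T$, with covariates taking at most $k$ values, for which $\mathcal D\ge(k^T-1)/4$. With probability at least $10/11$, it makes $k^T-1$ swings of size at least $1/2$.*

For fixed $T$, the worst case therefore has order $\log^T(1/\varepsilon)$ as $\varepsilon\to0$, although the inverse probability weights can be as large as $\varepsilon^{-T}$. The upper bound does not depend on the covariate spaces.

The proof writes the g-formula as a difference of two concave functionals. Decompositions of this type are classical for semimartingales (Çinlar et al., 1980). The logarithm comes from exponential concavity, a device used in online learning (Kivinen and Warmuth, 1999).

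### 3.3 Practical considerations

**Checking coherence.** Suppose the joint predictive is specified through covariate, treatment and outcome factors. It is c.i.d. if each update uses only its own and earlier components of the new observation, and has mean zero given those earlier components and the past. This follows by integrating out the new observation in reverse order.

The copula regression used by Steiner and Steel (2026) has mean-zero increments given the new treatment and covariates. With the Bayesian bootstrap for $W$, the sequence $P_i(dw)\,\delta_x(dx')\,P_i(dy\mid x,w)$ is therefore an exact martingale for each $x$. The proof of Theorem 1 applies to any adapted sequence satisfying Assumption 1. It thus gives convergence of their counterfactual distributions without any bound on the densities.

**Separate martingales are not enough.** Let $P_i(dw)$ be uniform on an interval $I_i$, where $I_0=[0,1)$ and $I_{i+1}$ is the half of $I_i$ containing the new covariate. Let $X$ be a fair coin and $Y$ binary. Define $m_i(w)=P_i(Y=1\mid X=1,w)$ by $m_0=1/2$ and
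$$m_{i+1}=m_i+\frac{(-1)^i}{8}\big(1_{I_{i+1}}-1_{I_i\setminus I_{i+1}}\big).$$
Then $P_i(dw)$ is a martingale, and so is $m_i(w)\in[3/8,3/4]$ for every $w$. Yet $\int m_i\,dP_i$ alternates between $1/2$ and $5/8$. This is why Assumption 1 concerns the joint predictive.

## 4 Extension to unobserved confounding

### 4.1 Instruments and mediators

With a binary instrument $Z$ and a binary treatment, the treated complier distribution integrates a bounded function $f$ to
$$\frac{E_P\{E_P[f(Y)X\mid W,Z=1]-E_P[f(Y)X\mid W,Z=0]\}}{E_P\{E_P[X\mid W,Z=1]-E_P[X\mid W,Z=0]\}}.$$
The numerator and denominator are conditioning estimands. Under Assumption 1, the ratio therefore converges almost surely whenever $0<P_\infty(Z=1\mid W)<1$ and the limiting denominator is non-zero. The limit defines a signed measure of mass one. It is a probability measure if $P_\infty$ is compatible with the instrumental variable assumptions, which coherence alone does not guarantee.

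Now consider any causal diagram with latent confounders and one treatment $X$ taking finitely many values. List the observed variables in a causal order $V_1,\dots,V_r,X,V_{r+1},\dots,V_m$. Tian and Pearl (2002) show that the joint counterfactual law of $V$ is identified exactly when no bidirected path joins $X$ to one of its children. It then equals
$$\sum_{x'}P(dv_{1:r},X=x')\prod_{j>r}P(dv_j\mid v_{1:j-1},X=x_j),\tag{2}$$
where $x_j=x'$ if a bidirected path joins $V_j$ to $X$, and $x_j=x$ otherwise. The front-door formula is a special case.

Integrating a bounded function against (2), from the last variable to the first, uses only (R1)–(R3). Theorem 1 therefore gives the following result.

**Corollary 2 (Identified joint counterfactual laws).** *Suppose Assumption 1 holds and, almost surely, $P_\infty(X=x'\mid V)>0$ holds $P_\infty$-almost everywhere for each $x'$. Then the integral of any bounded measurable function against (2) at $P_i$ converges almost surely to its value at $P_\infty$.*

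### 4.2 An identified effect that does not converge

The effect on an outcome can be identified even when the joint counterfactual law is not. Corollary 2 does not extend to all such effects.

Consider the following variant of the napkin diagram of Pearl and Mackenzie (2018). It consists of the chain $W\to Z\to C\to X\to Y$ and two latent confounders:
$$\begin{gathered}W=f_W(U,U',e_W),\qquad Z=f_Z(W,e_Z),\qquad C=f_C(Z,U),\\ X=f_X(C,U'),\qquad Y=f_Y(X,U).\end{gathered}\tag{3}$$
Here $U,U',e_W,e_Z$ are independent. The treatment and outcome take values in $\{-1,1\}$. The variables $W,Z,C$ take values in $\{-1,1\}^{\mathbb N}$, and may be viewed as binary expansions of real covariates.

Let $\mathcal M$ be the set of laws generated by (3) that satisfy $P(X=1)=1/2$ and have a density in $[1/2,2]$ with respect to the product of their five marginals. On $\mathcal M$, the mean of $Y(1)=f_Y(1,U)$ is identified by
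$$\theta(P)=E_Q\,E_Q[Y\mid X=1,C],\qquad Q=P(dw)\,P(dz)\,P(dc,dx,dy\mid w,z).\tag{4}$$
Indeed, $Q$ is the law obtained when $Z$ is randomised. In that experiment $U'$ is independent of $(C,Y(1))$, so adjustment for $C$ is valid.

Call a *resampling procedure* any sequence of measurable functions $\hat\theta_N$ of the path $(P_0,\dots,P_N,O_1,\dots,O_N)$.

**Theorem 4 (Identification does not imply convergence).** *Let $\theta$ be the effect (4).*

*(a) There are constants $\theta_0\ne\theta_1$ and a c.i.d. rule, with $P_i\in\mathcal M$ for all $i\le\infty$, such that almost surely*
$$\theta(P_{2j})=\theta(P_\infty)=\theta_0,\qquad\theta(P_{2j+1})=\theta_1\qquad\text{for all }j\ge0.$$

*(b) No resampling procedure converges in probability to $\theta(P_\infty)$ under every c.i.d. rule with $P_i\in\mathcal M$ for all $i\le\infty$.*

*(c) A single resampling procedure converges almost surely to $\theta(P_\infty)$ whenever the imputed sequence is exchangeable with directing measure $P_\infty\in\mathcal M$.*

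The failure occurs without misspecification or weak overlap. In the construction, unresolved uncertainty about the population temporarily links one digit of each of $W$, $Z$ and $C$. The linked digit of $C$ is unrelated to $(X,Y)$ under $P_i$. Reweighting to $Q$ makes it predictive of both, so adjusting for it changes the answer. When this uncertainty is resolved, the same link can arise at the next digit.

## 5 Conclusion

For conditioning estimands, joint predictive coherence and overlap in the limit justify predictive resampling, regardless of how the rule is built. Formulas that reweight and then condition on a continuous variable can behave differently. For the effect (4), the martingale condition does not give the guarantee that exchangeability gives.

Our results concern the computation of the martingale posterior and make no claim about frequentist coverage. They also do not classify all causal diagrams. A graphical criterion separating the effects that always converge from those that need not remains open.

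## A Proofs

### A.1 Proof of Theorem 1

**Setup.** We use the following form of a theorem of Blackwell and Dubins (1962), also known as Hunt's lemma.

**Lemma 1.** *Let $\mathcal G_i\uparrow\mathcal G_\infty$ and $A\in\mathcal G_\infty$. If $V_i$ and $V$ are uniformly bounded and $V_i\to V$ almost surely on $A$, then $E[V_i\mid\mathcal G_i]\to E[V\mid\mathcal G_\infty]$ almost surely on $A$.*

Their theorem is the case where $A$ is the whole space. For general $A$, apply it to $V_i1_A$ and note that the conditional probability of $A^c$ given $\mathcal G_i$ tends to zero on $A$.

Let $\tau=\min\{i:\sum_{k\le i}\|D_k\|>c\}$. The stopped sequence $P_{i\wedge\tau}$ has drifts $D_i1\{i<\tau\}$, whose norms sum to at most $c$. It agrees with the original sequence on $\{\tau=\infty\}$, and these events increase to an event of probability one as $c\to\infty$. We may therefore assume that $\sum_i\|D_i\|\le c$.

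Identify $\mathcal O$ with a Borel subset of $[0,1]$. For continuous $f$ on $[0,1]$, the sequence $P_if-\sum_{k<i}D_kf$ is a bounded martingale. Hence $P_i$ almost surely has a weak limit $P_\infty$ on $[0,1]$, and
$$P_if=\mathbb E\Big[P_\infty f-\sum_{k\ge i}D_kf\ \Big|\ \mathcal F_i\Big].\tag{5}$$
A monotone class argument extends (5) to bounded Borel $f$. Taking the indicator of $[0,1]\setminus\mathcal O$ shows that $P_\infty(\mathcal O)=1$. Lemma 1 then gives $P_if\to P_\infty f$ almost surely for each bounded Borel $f$.

*Proof of Theorem 1.* Put $\Lambda=P_\infty+\sum_k|D_k|$, and define the probability measure
$$\mathsf Q(d\omega,do,d\xi)=\kappa^{-1}\,\mathbb P(d\omega)\,\Lambda(\omega,do)\,\mu(d\xi),\qquad\kappa=\mathbb E\,\Lambda(\mathcal O).$$
Let $g_i$ be a jointly measurable density of $P_\infty-\sum_{k\ge i}D_k$ with respect to $\Lambda$, and let $g_\infty=dP_\infty/d\Lambda$. Since $g_\infty+\sum_k|dD_k/d\Lambda|=1$, we have $|g_i|\le1$ and $g_i\to g_\infty$, $\mathsf Q$-almost surely.

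By (5) and another monotone class argument,
$$\mathbb E\iint h\,dP_i\,d\mu=\kappa\,E_{\mathsf Q}[g_ih]\tag{6}$$
for every bounded jointly measurable $h(\omega,o,\xi)$ that is $\mathcal F_i$-measurable in $\omega$. This also holds for $i=\infty$.

Let $A$ be an event on which Assumption 2 holds, and write $t_i=t_{P_i}$. We prove by induction on the formula that
$$t_i\to t_\infty\quad\mathsf Q\text{-almost surely on }A\cap\{g_\infty>0\}.\tag{7}$$
Equivalently, convergence holds on $A$ almost everywhere for the measure $\mathbb P(d\omega)P_\infty(\omega,do)\mu(d\xi)$. Operations (R1) and (R2) are immediate.

For (R3), assume (7) for $t$. Let $m_i(S,X,\xi)$ be the chosen version of $E_{P_i}[t_i\mid S,X]$, and put $\mathcal G_i=\sigma(\mathcal F_i,S,X,\xi)$. Applying (6) to $t_i-m_i$ multiplied by any bounded $\mathcal G_i$-measurable function gives
$$m_i\,E_{\mathsf Q}[g_i\mid\mathcal G_i]=E_{\mathsf Q}[g_it_i\mid\mathcal G_i],\qquad i\le\infty.\tag{8}$$

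We have $g_it_i\to g_\infty t_\infty$ almost surely on $A$. This follows from (7) where $g_\infty>0$, and from boundedness of $t_i$ where $g_\infty=0$. By Lemma 1, both conditional expectations in (8) converge on $A$ to their values at $i=\infty$. Also, $E_{\mathsf Q}[g_\infty\mid\mathcal G_\infty]>0$ almost surely on $\{g_\infty>0\}$. Therefore
$$m_i(s,x,\xi)\to m_\infty(s,x,\xi)$$
on $A$, almost everywhere for $\mathbb P(d\omega)\,P_\infty(ds)\,P_\infty(dx\mid s)\,\mu(d\xi)$.

These functions do not involve $\xi_j$. By Assumption 2, the exceptional set remains null when $P_\infty(dx\mid s)$ is replaced by $\mu_j(dx)$. We may thus substitute $\xi_j$ for $x$, which proves (7) for the new formula.

For a formula that does not depend on $o$, (7) is the claim. ∎

### A.2 Proof of Corollary 1

For each rational $y$, $P^x((-\infty,y])$ is a conditioning estimand, obtained by integrating (1) backwards. Theorem 1 gives weak convergence.

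For total variation, we may take $\nu$ to be a probability measure. Append to $O$ an independent fair coin $J\in\{0,1\}$ and a variable $Y'$, equal to $Y$ if $J=1$ and drawn independently from $\nu$ otherwise. This applies a fixed Markov kernel to each $P_i$, so Assumption 1 is preserved.

Consider the formula $e=E_P[J\mid H_T,X_T,Y'=y]$, with dose $y\sim\nu$. Its overlap condition holds automatically. For $\nu$-almost every $y$, the ratio $e/(1-e)$ is the density of the absolutely continuous part of $P(dy\mid H_T,X_T)$.

Apply the backward integrations in (1) to $\min\{e/(1-e),c\}$, which is a continuous function of $e\in[0,1]$. This gives conditioning estimands $q_i^c(x,y)$ satisfying
$$0\le q_i^c\le c,\qquad q_i^c(x,y)\,\nu(dy)\le P_i^x(dy).$$
By Theorem 1 and bounded convergence, almost surely, for $\mu$-almost every $x$ and every integer $c\ge1$,
$$\limsup_i\|P_i^x-P_\infty^x\|\le2\Big(1-\int q_\infty^c(x,y)\,\nu(dy)\Big).$$
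Overlap makes the law of $(H_T,X_T)$ under assignment from $\mu$ absolutely continuous with respect to its law under $P_\infty$. The density assumption and monotone convergence therefore show that the right-hand side tends to zero as $c\to\infty$, for $\mu$-almost every $x$. ∎

### A.3 Proof of Theorem 2

**Setup.** Let $\hat P_N$ be the empirical distribution, and let $\hat E_N[\cdot\mid S]$ denote empirical averaging within cells.

Take the countable algebra generated by all partition cells, the sets $\{X=x\}$ in the formula, and the sets $\{f\le q\}$, where $q$ is rational and $f$ is a function introduced by (R1). Let $\mathcal S$ be the countable class of rational-valued simple functions over this algebra. The strong law for bounded martingale differences and $P_ig\to P_\infty g$ give, almost surely,
$$\hat P_Ng\to P_\infty g\qquad\text{for all }g\in\mathcal S.$$

For uniformly bounded random functions, write $u_N\leadsto u$ if, almost surely on the given event, for every $\eta>0$ there is $g\in\mathcal S$ with
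$$\limsup_N\hat P_N|u_N-g|<\eta,\qquad P_\infty|u-g|<\eta.$$
This implies $\hat P_Nu_N\to P_\infty u$.

*Proof.* It suffices to show that the stratified version of each formula satisfies $\hat t_N\leadsto t_\infty$. For (R1), use uniform approximation by elements of $\mathcal S$. For (R2), use uniform continuity on bounded sets.

Consider ordinary conditioning on $S$. Empirical and population conditioning are contractions in their respective $L_1$ norms. It is therefore enough to prove that $\hat E_N[g\mid S]\leadsto r_\infty$ for each $g\in\mathcal S$, where $r_i=E_{P_i}[g\mid S]$.

Let $h\in\mathcal S$ be constant on the cells of one of the partitions for $S$. For large $N$,
$$\hat P_N\big|\hat E_N[g\mid S]-h\big|\le\frac1N\sum_{B}\Big|\sum_{i\le N:\,S(O_i)\in B}(g-r_{i-1})(O_i)\Big|+\frac1N\sum_{i\le N}|r_{i-1}-h|(O_i),$$
where $B$ ranges over the cells of the $N$th partition.

The first term is a maximum, over the $2^{o(N)}$ assignments of signs to cells, of averages of bounded martingale differences. By Azuma's inequality and the Borel–Cantelli lemma, it tends to zero almost surely.

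The second term differs by $o(1)$ from $N^{-1}\sum_{i\le N}P_{i-1}|r_{i-1}-h|$, almost surely. By Theorem 1, this converges to $P_\infty|r_\infty-h|$. These statements hold simultaneously for the countably many $g$ and $h$. Since the partitions generate $\sigma(S)$, the limit can be made arbitrarily small. This settles ordinary conditioning.

Finally, consider conditioning on $S$ and $X=x$. Put
$$\hat a=\hat E_N[\hat t_N1\{X=x\}\mid S],\qquad\hat\pi=\hat E_N[1\{X=x\}\mid S],$$
and let $a,\pi$ be their counterparts under $P_\infty$. The preceding steps give $\hat a/\max(\hat\pi,c)\leadsto a/\max(\pi,c)$ for each rational $c>0$.

The stratified conditional mean differs from $\hat a/\max(\hat\pi,c)$ by at most a constant times $(1-\hat\pi/c)_+$, and the same bound holds in the population. Moreover,
$$\hat P_N(1-\hat\pi/c)_+\to P_\infty(1-\pi/c)_+.$$
By overlap, the right-hand side tends to zero as $c\downarrow0$. This completes the induction. ∎

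### A.4 Proof of Theorem 3

**Setup.** The class $\mathcal P_\varepsilon^T$ is defined by linear inequalities, so it is closed under mixtures. Call a bounded measurable functional $F$ on this class *concave* if $F(\mathbb E\mathbf P)\ge\mathbb EF(\mathbf P)$ for every random element $\mathbf P$ of the class. Write $\operatorname{osc}F=\sup F-\inf F$ and $L=\log(1/\varepsilon)$.

For $P\in\mathcal P^T_\varepsilon$, let $\pi(w)=P(X_1=1\mid W_1=w)$. Let $R_w\in\mathcal P_\varepsilon^{T-1}$ be the law of the later variables given $W_1=w$ and $X_1=1$. Then
$$\theta_T(P)=\int\theta_{T-1}(R_w)\,P(dw),\qquad\theta_0(P)=E_PY.$$

**Lemma 2.** *Let $F:\mathcal P_\varepsilon^{T-1}\to[0,1]$ be concave, and put $\phi_a(u)=au-u^2/2$ for $a=1,2$. Then*
$$F_a(P)=\int\big\{4\log\pi(w)+\phi_a(F(R_w))\big\}\,P(dw)$$
*is concave on $\mathcal P_\varepsilon^T$. Moreover,*
$$F_2(P)-F_1(P)=\int F(R_w)\,P(dw),\qquad\operatorname{osc}F_1+\operatorname{osc}F_2\le8L+2.$$

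*Proof.* On $[0,1]$ we have $0\le\phi_a'\le2$ and $\phi_a''=-1$. Thus $\exp(\phi_a/4)$ is increasing and concave, and $G=\exp(\phi_a\circ F/4)$ is a positive concave functional.

Draw a random $\mathbf P$ and then draw $O$ from it. Use bars for quantities computed from $\mathbb E\mathbf P$. Bayes' formula gives
$$\bar\pi(w)=\mathbb E[\pi(w)\mid W_1=w],\qquad\bar\pi(w)\bar R_w=\mathbb E[\pi(w)R_w\mid W_1=w].$$
Concavity of $G$ implies
$$\bar\pi(w)G(\bar R_w)\ge\mathbb E[\pi(w)G(R_w)\mid W_1=w].$$
Take logarithms, apply Jensen's inequality and integrate over $w$. This proves that $F_a$ is concave.

The remaining claims follow from $\phi_2(u)-\phi_1(u)=u$, together with $\log\pi\in[-L,0]$, $\phi_1\in[0,1/2]$ and $\phi_2\in[0,3/2]$. ∎

*Proof of part (a).* The functional $\theta_0$ is linear and has oscillation one. Given a representation of $\theta_{T-1}$ as a difference of concave functionals, rescale each to $[0,1]$ and apply Lemma 2. By induction,
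$$\theta_T=F-G,\qquad F,G\text{ concave},\qquad\operatorname{osc}F+\operatorname{osc}G\le\Gamma.$$
Under a c.i.d. rule, $F(P_i)$ and $G(P_i)$ are supermartingales. Their accumulated drifts telescope and are bounded by their oscillations. Hence $\mathcal D\le\Gamma$.

Put $u_i=\theta_T(P_i)-1/2$. For bounded stopping times $0=\tau_0\le\dots\le\tau_J$,
$$\sum_{j<J}(u_{\tau_{j+1}}-u_{\tau_j})^2=u_{\tau_J}^2-u_0^2-\sum_{j<J}2u_{\tau_j}(u_{\tau_{j+1}}-u_{\tau_j}).$$
The last sum combines the increments of $u$ with predictable coefficients in $[-1,1]$, so its expectation is at most $\mathcal D$ in absolute value. The left-hand side therefore has expectation at most $\Gamma+1/4$. Apply this to the swing times truncated at $N$, and let $N\to\infty$. ∎

*Proof of part (b).* Put $\delta=1/(12T)$, so that $\delta^k\ge2\varepsilon$. For $t\le T$, let $M=k^t$ and let $y_1,\dots,y_M\in\{0,1\}$ be arbitrary. We construct finite measures $\nu_1,\dots,\nu_M$ on observations with $t$ periods such that:

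1. their total mass is one, and $\nu_M$ has mass at least $10/11$;
2. each $\nu_i$, normalised, lies in $\mathcal P^t_\varepsilon$;
3. the normalised tail $\nu_i+\dots+\nu_M$ has $\theta_t$ within $3t\delta$ of $y_i$.

For $t\ge1$, the first covariate takes one common value, which we may choose freely. For $t=0$, take the point mass at $y_1$.

For the inductive step, divide the outcomes into $k$ consecutive blocks. For block $j$, take the list with $t-1$ periods and set its first covariate, if there is one, equal to $j$. Prefix a period with a constant covariate and $X_1=1$, and multiply the measures by $\delta^j$. Concatenate these $k$ lists. Add the remaining mass $1-\sum_{j=1}^k\delta^j\ge10/11$ to the last measure, on a trajectory with $X_1=0$.

Property 1 is clear. The last measure has first-period propensity at least $(10/11)\delta^k\ge\varepsilon$, and the others have first-period propensity one. This gives property 2.

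For a tail starting in block $j$, that block has treated mass at least $(10/11)\delta^j$. Later blocks have treated mass at most $\delta^{j+1}/(1-\delta)$, so their share among the treated is at most $3\delta$. The value of $\theta_t$ is the average of the block values weighted by these shares, because the next covariate records the block, or because $\theta_0$ is linear. This proves property 3.

Now take $t=T$ and alternating outcomes. Start the rule at $\nu_1+\dots+\nu_M$. At step $i<M$, if the rule has not stopped, toss a coin with success probability $\nu_i(\mathcal O)/\sum_{j\ge i}\nu_j(\mathcal O)$. On success, move to the normalised $\nu_i$ and stop. Otherwise, move to the normalised tail starting at $i+1$. This is a martingale in $\mathcal P_\varepsilon^T$.

With probability at least $10/11$ no toss succeeds. The effect then alternates $M-1$ times between $[0,1/4]$ and $[3/4,1]$. Each success probability is at most $1/11$, so the absolute conditional drift at each of these steps is at least $\frac{10}{11}\cdot\frac12-\frac1{11}=\frac4{11}$. Thus
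$$\mathcal D\ge\tfrac{40}{121}(M-1)\ge(M-1)/4.\qquad∎$$

### A.5 Proof of Theorem 4

**Setup.** Write $W=(b,k_0,k_1,\dots)$, $Z=(z_0,z_1,\dots)$ and $C=(c_0,c_1,\dots)$. Fix a small $\lambda>0$.

We use laws under which $b$ is a uniform sign. Given $b$, the variables $X$, $Y$ and the triples $(k_j,z_j,c_j)$ are independent, and $X$ and $Y$ each have mean $\lambda b$. Given $b$, each triple is in one of three states:

- *Blank:* it is uniform on $\{-1,1\}^3$.
- *Linked*, with sign $r$: it has mass function $\frac18\{1+r\lambda^2kz(1+\lambda bc)\}$.
- *Resolved*, with signs $r,s,t$: its components are independent, with means $\lambda rs(1+bt)$, $\lambda s$ and $\lambda t$.

Averaging the linked state over a uniform $r$ gives the blank state. Averaging the resolved state over independent uniform $s,t$ gives the linked state, because
$$E_{s,t}\big[\{1+k\lambda rs(1+bt)\}(1+z\lambda s)(1+c\lambda t)\big]=1+r\lambda^2kz+r\lambda^3bkzc.\tag{9}$$

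The next lemma realises these laws in the causal model. Its proof perturbs the uniform distribution by parity terms, an idea used by Evans (2018).

**Lemma 3.** *For sufficiently small $\lambda$, every such law with triple $0$ blank and at most one linked triple belongs to $\mathcal M$. Its effect is $\theta_0=\lambda^2$ if no triple is linked. Otherwise it is*
$$\theta_1=\lambda^2\,\frac{1-\gamma^2}{1-\gamma^2\lambda^2}<\theta_0,\qquad\gamma=\frac{\lambda^5}{1-\lambda^4}.$$

*Proof.* Single out the linked triple and put $\rho=r\lambda^2$. If there is none, single out triple $0$ and put $\rho=0$. Call the selected triple $(k,z,c)$. The density with respect to the product of the five marginals is
$$(1+\lambda bx)(1+\lambda by)\{1+\rho kz(1+\lambda bc)\},$$
which lies in $[1/2,2]$ for small $\lambda$.

The other digits of $Z$ and $C$ are independent noise, and the other digits of $W$ can be generated from $b$ and $e_W$. It therefore suffices to realise the law of $(w,z,c,x,y)$, with $w=(b,k)$, in model (3).

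*Step 1: the average kernel.* The variable $w$ is uniform on four points, $P(z\mid w)=\frac12(1+\rho kz)$, and
$$P(c,x,y\mid w,z)=\frac18\Big(1+\lambda bc\,\frac{\rho kz}{1+\rho kz}\Big)(1+\lambda bx)(1+\lambda by).$$
Put $\gamma=\lambda\rho^2/(1-\rho^2)$. Averaging over $k$ turns the first bracket into $1-\gamma bc$. Averaging also over $b$ gives the product $\bar A\bar B$, where
$$\bar A(c,y\mid z,x)=\frac14\Big(1+\lambda y\,\frac{\lambda x-\gamma c}{1-\gamma\lambda cx}\Big),\qquad\bar B(x\mid c)=\frac12(1-\gamma\lambda cx).$$
The difference $\Delta_w=P(c,x,y\mid w,z)-\bar A\bar B$ is $O(\lambda)$. It sums to zero over $w$, and also over $(c,x,y)$.

*Step 2: expanding the difference.* Consider the sets of monomials
$$\mathcal A=\{c,\ cz,\ y,\ xy,\ cy,\ cxy,\ cyz,\ cxyz\},\qquad\mathcal A'=\{x,\ cx\}.$$
The sum of $\Delta_w$ over $(x,y)$ is a combination of $c$ and $cz$. After subtracting a suitable combination of $c\bar B$ and $cz\bar B$, the remainder sums to zero over $(x,y)$. It is thus a combination of the twelve monomials in $z,c,x,y$ that contain $x$ or $y$.

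Each of these is a product $aa'$ with $a\in\mathcal A$ and $a'\in\mathcal A'$. Those without $y$ arise from $a\in\{c,cz\}$, and those with $y$ from $a\in\{cy,cxy,cyz,cxyz\}$. Fixing one representation of each gives
$$\Delta_w=\sum_ad_a(w)\,a\bar B+\sum_{a,a'}e_{aa'}(w)\,aa'.\tag{10}$$
The coefficients are linear in $\Delta_w$. They are $O(\lambda)$ and sum to zero over $w$.

*Step 3: the structural model.* Let $(\sigma_a)_{a\in\mathcal A}$ and $(\sigma'_{a'})_{a'\in\mathcal A'}$ be independent uniform signs, contained in $U$ and $U'$ respectively. With $\beta=1/64$, set
$$A_\sigma=\bar A+\beta\sum_a\sigma_aa,\qquad B_{\sigma'}=\bar B+\beta\sum_{a'}\sigma'_{a'}a'.$$
For small $\lambda$, $B_{\sigma'}$ is a probability kernel from $c$ to $x$. Together with further noise in $U'$, it defines $f_X(c,U')$.

For small $\lambda$, we can also write $A_\sigma=\frac14(1+\sum_at_aa)$ with $\sum_a|t_a|\le1$. So $A_\sigma$ is a mixture of the kernels $\frac14(1\pm a)$. Each of these is the joint law of a pair $(f_C(z,v),f_Y(x,v))$ driven by a shared uniform sign $v$. With $i,j\in\{0,1\}$, we use:

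- $(vz^i,\ \pm vx^j)$ for $a=cyz^ix^j$;
- $(\pm z^i,\ v)$ for $a=cz^i$;
- $(v,\ \pm x^j)$ for $a=yx^j$.

Include the mixture label and $v$ in $U$.

Given the latent variables, draw $w$ with probability
$$\frac14\Big\{1+\beta^{-1}\sum_ad_a(w)\sigma_a+\beta^{-2}\sum_{a,a'}e_{aa'}(w)\sigma_a\sigma'_{a'}\Big\}.$$
These numbers sum to one and are positive for small $\lambda$. Finally, draw $z$ from $P(z\mid w)$.

This is a model of the form (3), in which $w$ is uniform. By orthogonality of the signs and (10), the conditional law of $(c,x,y)$ given $(w,z)$ is
$$E[A_\sigma B_{\sigma'}\mid w]=\bar A\bar B+\Delta_w,$$
as required. The effect in this model is
$$\sum_{c,y}y\,\bar A(c,y\mid z,1)=\frac\lambda2\sum_{c=\pm1}\frac{\lambda-\gamma c}{1-\gamma\lambda c}=\lambda^2\,\frac{1-\gamma^2}{1-\gamma^2\lambda^2}.$$
Substituting $\rho=0$ and $\rho=\pm\lambda^2$ gives the two stated values. ∎

*Proof of part (a).* Start with all triples blank, and keep triple $0$ blank throughout.

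At step $2j-1$, link triple $j$, taking $r$ to be the digit $k_0$ of the new observation. At step $2j$, resolve triple $j$, keeping $r$ and taking $(s,t)$ to be the digits $(k_0,z_0)$ of the new observation.

These digits are independent uniform signs under the current predictive, so the two averaging identities show that the rule is c.i.d. In $P_\infty$, every triple with $j\ge1$ is resolved. Lemma 3 gives the claim. ∎

*Proof of part (b).* Suppose that $\hat\theta_N$ converges as stated. We slow down the rule in (a), making its updates at times $n_1<n_2<\cdots$ and leaving the predictive unchanged in between.

Having chosen $n_1,\dots,n_{2j-1}$, consider the rule that makes no further updates. It is c.i.d., remains in $\mathcal M$, and has limiting effect $\theta_1$. There is therefore an $N_j>n_{2j-1}$ such that, under this rule,
$$\mathbb P\{\hat\theta_{N_j}<(\theta_0+\theta_1)/2\}\ge1/2.$$
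Set $n_{2j}=N_j+1$ and $n_{2j+1}=N_j+2$, and continue.

The rule that makes all the updates generates the same law of the path up to time $N_j$. It thus satisfies the displayed inequality for every $j$. Its limiting effect is $\theta_0>\theta_1$, which is a contradiction. ∎

*Proof of part (c).* For any laws $P,P'$ and any versions of their conditional distributions, the triangle inequality gives
$$\int\|P'(\cdot\mid s)-P(\cdot\mid s)\|\,P(ds)\le2\|P'-P\|.\tag{11}$$
Suppose $P$ satisfies the density bounds defining $\mathcal M$ and $P(X=1)=1/2$. Let $P'$ be arbitrary, and define $Q,Q'$ by (4).

Since $P_W\otimes P_Z\le2P_{WZ}$, (11) gives $\|Q'-Q\|\le6\|P'-P\|$. We also have $P(X=1\mid W,Z,C)\ge1/8$, and hence $Q(X=1\mid C)\ge1/8$. A second use of (11) yields
$$|\theta(P')-\theta(P)|\le17\|Q'-Q\|\le102\|P'-P\|.\tag{12}$$

Fix $P\in\mathcal M$. Let $P^{(\ell)}$ be the law obtained by keeping only the first $\ell$ digits of each of $W,Z,C$. It inherits the density bounds.

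Let $\nu$ be the product of the marginals of $P$. Let $\tilde P^{(\ell)}$ have as its $\nu$-density the conditional expectation under $\nu$ of $dP/d\nu$, given the retained digits and $(X,Y)$. Martingale convergence gives $\|\tilde P^{(\ell)}-P\|\to0$.

Under $\tilde P^{(\ell)}$, the discarded digits of each variable are drawn separately, given only its own retained digits. Reweighting to $Q$ preserves this property, so $\theta(\tilde P^{(\ell)})=\theta(P^{(\ell)})$. By (12), $\theta(P^{(\ell)})\to\theta(P)$.

Choose $\ell_N\to\infty$ with $8^{\ell_N}=o(N)$. Let $\hat\theta_N$ be (4) evaluated at the empirical law of the truncated observations, with any fixed convention for empty cells.

Given the directing measure $P_\infty=P$, the observations are independent with law $P$. The truncated observations take $o(N)$ possible values. Hoeffding's inequality, a union bound over subsets of these values and the Borel–Cantelli lemma show that their empirical law is within $o(1)$ of $P^{(\ell_N)}$ in total variation, almost surely. A final use of (12) gives $\hat\theta_N\to\theta(P_\infty)$ almost surely. ∎
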